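# Strategy-Proof Approximation of the Probabilistic Serial Assignment with a Matroidal Family of Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige, Sano, and Zhan extended the probabilistic serial mechanism of Bogomolnaia and Moulin to problems in which the set of goods is itself chosen from the bases of a matroid. The mechanism is efficient and envy-free, but it can be manipulated. We ask what fraction of her probabilistic serial assignment, in the sense of stochastic dominance, an ordinal strategy-proof mechanism can guarantee to every agent.

For $n$ agents who demand $d\ge n$ goods each, we show that the optimal loss factor, in the worst case over matroids or integral polymatroids, is $\Theta(\min\{n,\ \log n\log d/\log\log d\})$. This order is attained by the better of equal division and a serial dictatorship with independent random quotas, in which small quotas choose first. For fixed $n$ the optimal factor tends to exactly $n$ as $d\to\infty$. For unit demands we show that ordinal mechanisms that are both strategy-proof and envy-free lose a factor $\Omega(\log n/\log\log n)$ in the worst case. This holds against every ordinally efficient and envy-free assignment, even if goods may be discarded.

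**Keywords:** Random assignment, probabilistic serial mechanism, strategy-proofness, envy-freeness, matroids, polymatroids, submodular functions

## 1. Introduction

A mechanism that assigns indivisible goods without money should ideally be efficient, fair, and immune to misreports. Bogomolnaia and Moulin [4] showed that these aims conflict, and introduced the probabilistic serial (PS) mechanism, which meets the first two. Fujishige, Sano, and Zhan extended PS to a family of feasible sets of goods that forms the bases of a matroid [9], and later to polymatroids and multi-unit demands [10]. For multi-unit demands, efficiency and envy-freeness exclude even weak strategy-proofness [15]. Axiomatic studies of strategy-proof multi-unit assignment lead to dictatorships [13, 14, 20], whose outcomes can be very poor for the agents who choose late [5].

We measure what is lost by insisting on strategy-proofness. Call a mechanism *$\alpha$-approximate* if it always gives each agent, from every initial segment of her preference list, at least $1/\alpha$ times what the extended PS mechanism gives her. Let $\alpha(n,d)$ be the best factor that ordinal strategy-proof mechanisms can achieve on all integral polymatroids, for $n$ agents of demand $d$. Our main result is that

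$$\alpha(n,d)=\Theta\Big(\min\Big\{n,\ \frac{\ln n\,\ln d}{\ln\ln d}\Big\}\Big)\qquad(3\le n\le d,\ d\ge16). \tag{1.1}$$

Thus, when $d\ge n$ is polynomial in $n$, the optimal factor has order $\ln^2n/\ln\ln n$, whereas random serial dictatorship loses a factor of at least $n$. We also show that $\alpha(n,d)\to n$ as $d\to\infty$, so that for unbounded demands no such mechanism has a better guarantee than equal division. The lower bounds hold for uniform matroids and assume no symmetry, non-bossiness, or non-wastefulness. The order (1.1) is unchanged if the matroid has rank $nd$ and a whole base must be assigned.

Our second result concerns unit demands. Strategy-proofness and envy-freeness are incompatible with ex-post efficiency [18], and even with giving everybody her first choice when the first choices are distinct [3, 22]. For ex-post weakly non-wasteful mechanisms, Basteck and Ehlers [3] showed that the first choice cannot then be guaranteed with probability above $2/n$. We prove an unbounded loss with no assumption on waste. Some agent receives a good from a top segment of her list with probability one in *every* ordinally efficient and envy-free assignment, but with probability $O(\ln\ln n/\ln n)$ from the mechanism. The loss stays unbounded when all goods are in arbitrarily large supply. This contrasts with the large-market results of [6, 16, 19], in which one of the two properties is relaxed.

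Guarantees for each individual agent were studied for cardinal mechanisms, with the Nash bargaining solution as the benchmark, by Cole, Gkatzelis, and Goel [7] and by Abebe, Cole, Gkatzelis, and Hartline [1]. The cardinal efficiency of the extended PS mechanism itself is analyzed in [11]. Submodularity is used on both sides of (1.1): that of the rank function gives the upper bound, and that of the menus offered by a strategy-proof mechanism gives the lower bound.

Section 2 sets up the model. Section 3 presents the procedure Random_Quota and its guarantee. Section 4 proves the matching lower bounds. Section 5 treats envy-free mechanisms for unit demands, and Section 6 discusses the scope of the results.

## 2. Definitions and Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$ be the set of agents, and let $E$ be a finite set of goods. Each agent reports a *list*, that is, a linear order of $E$. Its initial segments are her *top sets*. Each agent may receive at most $d$ goods, where $d$ is a positive integer. For $x\in\mathbb R^E$ write $x(X)=\sum_{e\in X}x(e)$.

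The supply is given by a monotone submodular function $\rho:2^E\to\mathbb Z_{\ge0}$ with $\rho(\emptyset)=0$ and $\rho(\{e\})\ge1$ for all $e$. It defines the integral polymatroid

$$\mathrm P(\rho)=\{x\in\mathbb R^E_{\ge0}\mid \forall X\subseteq E:\ x(X)\le\rho(X)\}.$$

Matroids are the case where $\rho(\{e\})=1$ for all $e$, and the *free* matroid has $\rho(X)=|X|$. A vector $x\in\mathrm P(\rho)$ with $x(E)=\rho(E)$ is a *base*. For $x\in\mathrm P(\rho)$ there is a unique maximal set $X$ with $x(X)=\rho(X)$, denoted by $\mathrm{sat}(x)$. We refer to [8] for the standard facts on polymatroids used below.

A *random assignment* is a nonnegative $N\times E$ matrix $P$ whose rows satisfy $P_i(E)\le d$ and $\sum_iP_i\in\mathrm P(\rho)$. These matrices form an integral polytope, so each is the expectation of a lottery over feasible assignments of indivisible goods [8, 9, 10].

A vector $u$ *dominates* $v$ for agent $i$ if $u(S)\ge v(S)$ for all her top sets $S$. A random assignment $P$ is *envy-free* if $P_i$ dominates $P_j$ for $i$, for all $i,j$. It is *ordinally efficient* if there is no random assignment $Q\ne P$ such that $Q_i$ dominates $P_i$ for every agent $i$.

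For fixed $(N,E,\rho,d)$, a *mechanism* maps profiles of lists to random assignments. It is *strategy-proof* if, whatever the others report, the row that an agent obtains from her true list dominates the row she obtains from any other list.

In the extended PS mechanism [9, 10], every agent eats at unit speed her best good outside $\mathrm{sat}(x^t)$. Here $x_i^t\in\mathbb R^E$ is what agent $i$ has eaten by time $t$, and $x^t=\sum_ix^t_i$. We let this process run until $\mathrm{sat}(x^t)=E$, and denote by $\tau(S)$ the first time at which $S\subseteq\mathrm{sat}(x^t)$. The *PS assignment* $P^*$ consists of what has been eaten by time $\min\{d,\tau(E)\}$. For a nonempty top set $S$ of agent $i$ we have

$$P_i^*(S)=\min\{d,\tau(S)\},\qquad 1/n\le\tau(S)\le\rho(S). \tag{2.1}$$

Indeed, she eats from $S$ exactly until time $\tau(S)$, and every nonempty set has rank at least one.

A mechanism is *$\alpha$-approximate* if at every profile its output $P$ satisfies $P_i(S)\ge P_i^*(S)/\alpha$ for every agent $i$ and each of her top sets $S$. Equivalently, each agent gets at least $1/\alpha$ of her PS utility for every nonnegative additive utility consistent with her list. We define $\alpha(n,d)$ as the infimum of those $\alpha$ for which every $(E,\rho)$ admits a strategy-proof $\alpha$-approximate mechanism.

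The next lemma restates the familiar local conditions for strategy-proofness [12, 17].

**Lemma 2.1:** *Fix a strategy-proof mechanism, an agent $i$, and the lists of the other agents. There is a monotone submodular function $f$ on $2^E$ with $0\le f\le\rho$ such that $P_i(S)=f(S)$ whenever $S$ is a top set of the list reported by $i$.*

(Proof) If two lists have $S$ as a top set, strategy-proofness in both directions shows that they give the same value $P_i(S)$. This defines $f$. It is monotone and lies between $0$ and $\rho$ because $P_i\in\mathrm P(\rho)$.

Let $a,b\notin S$ be distinct. A list that starts with $S,a,b$ obtains the amount $f(S)+f(S\cup\{a,b\})-f(S\cup\{a\})$ from $S\cup\{b\}$. By strategy-proofness this is at most $f(S\cup\{b\})$, which proves submodularity. □

We call $f$ the *menu* of agent $i$, and write $f(A\mid U)=f(A\cup U)-f(U)$.

## 3. A Strategy-Proof Mechanism

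The simplest mechanism is *equal division*, defined by $P_i(S)=\min\{d,\rho(S)/n\}$ for the top sets $S$ of $i$. The vector $nP_i$ is the output of the greedy algorithm on the polymatroid of $\min\{nd,\rho\}$. Hence the mechanism is feasible and strategy-proof, and (2.1) gives

$$\alpha(n,d)\le n. \tag{3.1}$$

### 3.1. Serial dictatorship with random quotas

For $y\in\mathrm P(\rho)$ define the residual rank function

$$\rho_y(S)=\min\{\rho(X)-y(X)\mid S\subseteq X\subseteq E\}.$$

It is monotone and submodular, vanishes at $\emptyset$, and does not increase as $y$ grows. Its polymatroid is $\{z\ge0\mid y+z\in\mathrm P(\rho)\}$.

An agent's *pick with quota $T$ after $y$* is the vector $z$ determined by

$$z(S)=\min\{T,\rho_y(S)\}\qquad\text{for all her top sets } S. \tag{3.2}$$

This is the greedy vector of the polymatroid of $\min\{T,\rho_y\}$, so $z\ge0$ and $y+z\in\mathrm P(\rho)$. Put

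$$G=\lceil3\log_2(2nd)\rceil,\qquad L=\Big\lceil\frac{\ln(2n)}{\ln(G/2)}\Big\rceil,\qquad T_k=d\min\{1,2^{k-G}\}. \tag{3.3}$$

**Random_Quota**

**Input:** A profile of lists, a rank function $\rho$, and a demand $d$.

**Output:** A random assignment with rows $y_j$ $(j\in N)$.

**Step 0:** For each $j\in N$ draw $k_j$ uniformly and independently from $\{1,\dots,2G\}$. Put $y\leftarrow\mathbf 0$.

**Step 1:** For rounds $k=1,\dots,2G$, and within each round for $j=1,\dots,n$: if $k_j=k$, let $y_j$ be the pick of $j$ with quota $T_k$ after $y$, and put $y\leftarrow y+y_j$.

**Step 2:** Return $(y_j\mid j\in N)$.

The mechanism is the expectation of the output over the draws. To carry it out, one runs the procedure once and then holds a lottery for the returned matrix. A run takes at most $n|E|$ submodular function minimizations.

Choosing a geometric scale at random is a standard device in online algorithms [2]. Here it matters that the agents draw their scales independently and that small quotas go first.

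**Example 1:** Let $d\ge2$ and take a free matroid with goods $b,a_2,\dots,a_n$. Agent 1 ranks $b$ first, and each agent $j\ge2$ ranks $a_j$ first and $b$ second. PS gives all of $b$ to agent 1. Equal division gives her $1/n$ of it, and so does random serial dictatorship with quota $d$. In Random_Quota she draws the quota that lies in $(1/2,1]$ with probability $1/(2G)$. No earlier agent then goes beyond her own first choice, so agent 1 gets at least $1/(4G)$ of $b$ in expectation.

### 3.2. Comparison with the probabilistic serial assignment

Fix a profile. For $t<\tau(E)$ let $D_j^t$ be the top set of agent $j$ that ends with her best good outside $\mathrm{sat}(x^t)$. It records how far she has moved down her list in PS, and it grows with $t$.

The following lemma says that many agents can be pushed beyond their PS positions at time $t+3T$ only if much has been taken beyond the positions at time $t$.

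**Lemma 3.1:** *Let $T>0$, $t\ge0$, and $t+3T<\tau(E)$. Let $y_j\ge0$ $(j\in N)$ satisfy $y_j(E)\le T$ and $y=\sum_jy_j\in\mathrm P(\rho)$. Put $J=\{j\in N\mid\rho_y(D_j^{t+3T})<T\}$. Then*

$$T|J|\le\sum_{j\in N}y_j(E\setminus D_j^t).$$

(Proof) Since $\rho_y$ is subadditive, there is a set $X\supseteq\bigcup_{j\in J}D_j^{t+3T}$ with $\rho(X)\le y(X)+T|J|$. Put $F=\mathrm{sat}(x^{t+T})$. Submodularity and $y(X\cap F)\le\rho(X\cap F)$ give

$$\rho(X\cup F)-\rho(F)\le\rho(X)-\rho(X\cap F)\le y(X\setminus F)+T|J|. \tag{3.4}$$

We have $x^{t+3T}(F)=\rho(F)$. Also, between times $t+T$ and $t+3T$ every $j\in J$ eats only goods of $D_j^{t+3T}\setminus F\subseteq X\setminus F$. Hence

$$\rho(X\cup F)-\rho(F)\ge x^{t+3T}(X\setminus F)\ge x^{t+T}(X\setminus F)+2T|J|. \tag{3.5}$$

For any agent $j$, the set $D_j^t\setminus F$ is either empty or consists of the last good $e$ of $D_j^t$. In the latter case she eats $e$ throughout $[t,t+T]$, so that $x_j^{t+T}(e)\ge T\ge y_j(e)$. Therefore

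$$y(X\setminus F)\le x^{t+T}(X\setminus F)+\sum_{j\in N}y_j(E\setminus D_j^t). \tag{3.6}$$

Combining (3.4), (3.5), and (3.6) proves the lemma. □

**Theorem 3.2:** *For all $n\ge2$, $d\ge1$, and every integral polymatroid,* Random_Quota *is strategy-proof and $24GL$-approximate, with $G$ and $L$ given by* (3.3).

(Proof) Fix the draws. The vector $y$ at an agent's turn does not depend on her list. Every list gives her a point of the polymatroid of $\min\{T,\rho_y\}$, where $T$ is her quota. By (3.2) the true list maximizes the amount from all her top sets at once. Thus the mechanism is strategy-proof.

Now fix a profile, an agent $i$, and a nonempty top set $S$ of $i$. Since $G\ge6$, we have $L\le\lceil\ln(2n)\rceil\le n$. Also $T_1\le1/(4n^3)$, so $3LT_1<1/n\le\tau(S)$. Let $k\le G$ be the largest index with $3LT_k<\tau(S)$, and put $T=T_k$. Then

$$T\ge\min\{d,\ \tau(S)/(6L)\}. \tag{3.7}$$

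Consider an auxiliary run with the same draws, in which agent $i$ never picks and which stops after round $k$. Let $y_j$ be the pick of $j$ in this run, or $\mathbf 0$ if she has none, and let $y=\sum_jy_j$. For $w=0,\dots,L$ put

$$J_w=\{j\in N\mid\rho_y(D_j^{3wT})<T\},\qquad Z_w=\sum_{j\in N}y_j(E\setminus D_j^{3wT}).$$

The sets $D_j^t$ still refer to PS with all $n$ agents. Lemma 3.1 gives $T|J_{w+1}|\le Z_w$ for $w<L$.

We next bound $\mathbb E Z_w$. For $j\ne i$ and $h\le k$, let $A_{j,h}$ be the event that $k_j\ge h$ and that $D_j^{3wT}$ has residual rank less than $T$ when round $h$ reaches $j$. This event has three properties.

- It is determined by the history before that moment. Given any such history, $k_j=h$ has probability $1/(2G-h+1)\le1/G$.
- It implies $j\in J_w$, because residual ranks do not increase.
- If $k_j=h$ and $A_{j,h}$ fails, then $y_j$ is supported on $D_j^{3wT}$, by (3.2) and $T_h\le T$.

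Consequently

$$\mathbb EZ_w\le\sum_{j\ne i}\sum_{h\le k}\frac{T_h}{G}\Pr[A_{j,h}]\le\frac{2T}{G}\,\mathbb E|J_w|.$$

Hence $\mathbb E|J_{w+1}|\le(2/G)\,\mathbb E|J_w|$, and so $\mathbb E|J_L|\le n(2/G)^L\le1/2$.

Thus $i\notin J_L$ with probability at least $1/2$, and this event is independent of $k_i$. Since $3LT<\tau(S)$, we have $D_i^{3LT}\subseteq S$, so the event implies $\rho_y(S)\ge T$. If moreover $k_i=k$, the real run agrees with the auxiliary one until $i$ picks, and she obtains $T$ from $S$. By (3.7) and (2.1),

$$P_i(S)\ge\frac{T}{4G}\ge\frac{P_i^*(S)}{24GL}.\qquad\square$$

### 3.3. Assigning a whole base

In the model of [9] the goods handed out must form a base. This requirement costs only a constant factor.

**Proposition 3.3:** *If $\rho(E)=nd$, there is a strategy-proof $144GL$-approximate mechanism that always assigns a base and gives exactly $d$ goods to each agent.*

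(Proof) Fix a base $b$. Draw a uniformly random set $N'$ of $\lfloor n/2\rfloor$ agents, and run Random_Quota with only these agents picking. At every turn $\rho_y(E)\ge d$, so $y_j(E)=T_{k_j}$ for $j\in N'$. Give each $j\in N'$ the row

$$\frac12\,y_j+\Big(d-\frac{T_{k_j}}2\Big)\frac{b}{nd},$$

which has total $d$. The sum of these rows is at most $(y+b)/2$, so it lies in $\mathrm P(\rho)$. Increase it to a base by a fixed rule, and divide the increase equally among the agents outside $N'$. They too receive a total of $d$ each, so every assignment in a lottery for this matrix has the required form.

The lists of agents outside $N'$ are not used, and the row of $j\in N'$ depends on her list only through $y_j$. Hence the mechanism is strategy-proof. Given any $N'\ni i$, the estimate in the proof of Theorem 3.2 still holds, since agents who never pick contribute nothing to $Z_w$. Finally $\Pr[i\in N']\ge1/3$ and the picks are halved, which loses a further factor of at most 6. □

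Equal division also assigns a base when $\rho(E)=nd$.

## 4. Lower Bounds

The instances in this section are free matroids with at least $nd$ goods. Truncation to rank $nd$ changes neither the set of random assignments nor $P^*$. The bounds therefore also hold for uniform matroids of rank $nd$.

We draw the agents' lists independently at random, and let $f_i$ be the expectation of the menu of $i$ over the other lists. It is monotone and submodular, with $f_i(X)\le|X|$. Conditional on her own list, agent $i$ receives in expectation $f_i(B\mid U)$ from any set $B$ that directly follows a top set $U$.

Each agent $i$ will have a *private* set $W_i$ of $d$ goods, and these sets are disjoint. Every list that we use for $i$ has a specified initial part, which contains $W_i$ and meets no other $W_j$. The remaining goods follow in a fixed order. In PS nobody leaves her specified part before time $d$, since the first agent to do so must have eaten all of her private set alone.

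### 4.1. An inequality for menus

Suppose that a set $B_g$ is worth little to an agent once she has $\Delta_g$ random private goods. If this holds at many different scales $\Delta_g$, then most of the sets $B_g$ are worth little even by themselves. The calculation is a variant of the one for the sum rate in symmetrical multilevel diversity coding [21].

**Lemma 4.1:** *Let $f$ be monotone and submodular with $0\le f(X)\le|X|$. Let $W,B_1,\dots,B_G$ be disjoint sets, and put $U_g=B_1\cup\dots\cup B_g$. Let $R\ge2$ be an integer, put $\Delta_g=R^g$, and suppose $\Delta_G\le|W|$. Let $A_g$ be a uniformly random $\Delta_g$-subset of $W$, and put $\delta_g=\mathbb Ef(B_g\mid A_g\cup U_{g-1})$. Then*

$$\Big(1-\frac1R\Big)\sum_{g=1}^G\frac{f(B_g)}{\Delta_g}\le1+\sum_{g=1}^G\frac{\delta_g}{\Delta_g}. \tag{4.1}$$

(Proof) Put $a_g=\mathbb Ef(A_g\mid U_g)/\Delta_g$ for $g=0,\dots,G$, where $U_0=\emptyset$. Then $a_0\le1$ and $a_G\ge0$.

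If the goods of $W$ are added to $U_{g-1}$ in random order, the expected increments of $f$ are nonincreasing, by submodularity. Hence $\mathbb Ef(A_g\mid U_{g-1})\le a_{g-1}\Delta_g$. Expanding $\mathbb Ef(A_g\cup B_g\mid U_{g-1})$ in the two possible orders, we get

$$f(U_g)-f(U_{g-1})+a_g\Delta_g\le a_{g-1}\Delta_g+\delta_g.$$

Dividing by $\Delta_g$ and summing gives

$$\sum_{g=1}^G\frac{f(U_g)-f(U_{g-1})}{\Delta_g}\le1+\sum_{g=1}^G\frac{\delta_g}{\Delta_g}.$$

The left-hand side is at least $(1-1/R)\sum_gf(U_g)/\Delta_g$, and $f(U_g)\ge f(B_g)$. □

We write $\delta_{i,g}$ for the value of $\delta_g$ when $f=f_i$ and $W=W_i$. From here on $G$ and $L$ are free parameters, unless we refer to (3.3).

### 4.2. Large demands

**Theorem 4.2:** *If $R\ge2$ and $G\ge1$ are integers with $R^G\le d$, then*

$$\alpha(n,d)\ge\frac{1-1/R}{1/G+1/n}.$$

*In particular, $\lim_{d\to\infty}\alpha(n,d)=n$.*

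(Proof) Besides the private sets, take disjoint sets $B_g$ of $\Delta_g=R^g$ goods for $g=1,\dots,G$. Agent $i$ orders $W_i$ uniformly at random and inserts each $B_g$ just after the $\Delta_g$th good of $W_i$. Consider a strategy-proof $\alpha$-approximate mechanism. Agent $i$ receives $\delta_{i,g}$ from $B_g$ in expectation, so $\sum_i\delta_{i,g}\le\Delta_g$.

Suppose that $i$ instead reports a list that starts with $B_g,W_i$. In PS no other agent reaches $B_g$ before time $\Delta_g$, so $i$ gets all of it. Hence $f_i(B_g)\ge\Delta_g/\alpha$.

Averaging (4.1) over the agents gives $(1-1/R)G/\alpha\le1+G/n$, which is the stated bound. For the limit, let $R$ and $G$ tend to infinity and use (3.1). □

### 4.3. The matching bound

To gain a further factor $L$, we replace each $B_g$ by a sequence of $L$ sets. In PS each of them holds back the agents who would exhaust the next one. The delays add up in PS, but the corresponding increments of the menu remain small.

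For integers $r\ge2$ and $L\ge1$, a random *level* $\lambda\in\{1,\dots,L\}$ is defined by $\Pr[\lambda>l]=r^{-l}$ for $0\le l<L$. It satisfies

$$p_l:=\Pr[\lambda=l]\ge r^{1-l}/2,\qquad\Pr[\lambda>l]\le r^{-l}\qquad(1\le l\le L). \tag{4.2}$$

**Theorem 4.3:** *If $G$ and $L$ are positive integers with $(6G^2L^3)^L\le n$ and $L2^G\le d$, then $\alpha(n,d)\ge GL/8$.*

(Proof) Put $r=6G^2L^3$, $\Delta_g=2^g$, and $M_l=\lceil2Lnr^{-l}\rceil\le3Lnr^{-l}$. Besides the private sets, take disjoint sets $B_{g,l}$ of $L\Delta_gM_l$ goods for $1\le g\le G$ and $1\le l\le L$. Put $B_g=\bigcup_lB_{g,l}$.

Each agent $i$ draws a uniform $g\in\{1,\dots,G\}$, an independent level $l$, and a uniform $\Delta_g$-subset $A_g$ of $W_i$. Her list starts with

$$B_{g,1},\ \dots,\ B_{g,l-1},\ A_g,\ B_{g,l},\ W_i\setminus A_g.$$

Consider a strategy-proof $\alpha$-approximate mechanism. The agents who draw $(g,l)$ receive at most $|B_{g,l}|$ from $B_{g,l}$ in total. Taking expectations and using (4.2), we get

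$$\sum_{i\in N}\mathbb Ef_i(B_{g,l}\mid A_g\cup B_{g,1}\cup\dots\cup B_{g,l-1})\le\frac{G}{p_l}L\Delta_gM_l\le\frac{n\Delta_g}{GL}.$$

Summation over $l$ and submodularity give

$$\sum_{i\in N}\delta_{i,g}\le\sum_{i\in N}\mathbb Ef_i(B_g\mid A_g)\le\frac{n\Delta_g}{G}. \tag{4.3}$$

Now fix $i$ and $g$, and let $i$ report a list that starts with $B_{g,L},W_i$. By Markov's inequality and a union bound, the following holds with probability at least $1/2$: for every $l$, fewer than $M_l$ of the other agents have level greater than $l$. On this event we claim that

$$\tau(B_{g,l})\ge l\Delta_g\qquad(l=1,\dots,L). \tag{4.4}$$

We use induction on $l$. Before time $l\Delta_g\le d$, the set $B_{g,l}$ can be eaten only by $i$ and by agents who drew $g$ and a level at least $l$. An agent who drew $(g,l)$ starts on her set $A_g$ no earlier than time $(l-1)\Delta_g$; this is trivial for $l=1$ and is the induction hypothesis otherwise. She eats $A_g$ alone, so she does not reach $B_{g,l}$ before time $l\Delta_g$. Thus at most $M_l$ agents eat $B_{g,l}$ before that time, and they cannot exhaust its $L\Delta_gM_l$ goods earlier. This proves (4.4).

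On this event PS gives $i$ at least $L\Delta_g$ from $B_{g,L}$. Therefore

$$f_i(B_g)\ge f_i(B_{g,L})\ge\frac{L\Delta_g}{2\alpha}.$$

Averaging (4.1) with $R=2$ over the agents and using (4.3), we obtain $GL/(4\alpha)\le2$. □

We can now prove the main result.

**Theorem 4.4:** *For $3\le n\le d$ and $d\ge16$,*

$$\alpha(n,d)=\Theta\Big(\min\Big\{n,\ \frac{\ln n\,\ln d}{\ln\ln d}\Big\}\Big)$$

*with absolute implied constants. The same holds if only matroids of rank $nd$ are considered and mechanisms must assign a base.*

(Proof) The function $u/\ln u$ is increasing for $u\ge\mathrm e$. So the minimum is its first term if $n\le\ln d$, and its second term otherwise. Theorem 4.2 with $R=2$ and $G=\lfloor\log_2d\rfloor\ge\ln d$ gives

$$\alpha(n,d)\ge\tfrac14\min\{n,\ln d\}. \tag{4.5}$$

If $n\le\ln d$, the result follows from (4.5) and (3.1).

Let $n>\ln d$. The parameters in (3.3) satisfy $2\ln d\le G=O(\ln d)$ and $L=O(\ln n/\ln\ln d)$, so Theorem 3.2 gives the upper bound. If $\ln n<7\ln\ln d$, then (4.5) gives the lower bound. Otherwise put

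$$G=\Big\lfloor\frac{\ln d}2\Big\rfloor\ge1,\qquad L=\Big\lfloor\frac{\ln n}{7\ln\ln d}\Big\rfloor\ge1.$$

Both are at most $\ln d$, and $6\le(\ln d)^2$. Hence $(6G^2L^3)^L\le(\ln d)^{7L}\le n$ and $L2^G\le\sqrt d\,\ln d\le d$. Theorem 4.3 now gives the lower bound.

The last statement follows from Section 3.3 and the remark on truncation at the beginning of this section. □

## 5. Envy-Free Mechanisms for Unit Demands

Let $d=1$. Envy-freeness makes a group of agents with a common top set behave, in one respect, like a single agent with a large demand. Steps of this kind are also used in the impossibility proofs of [18, 22].

**Lemma 5.1:** *Fix a strategy-proof and envy-free mechanism, a nonempty set $C\subseteq N$, the lists of the agents outside $C$, and a set $S\subseteq E$. There is a number $\varphi$ such that, whenever $S$ is a top set of every member of $C$, we have $P_i(S)=\varphi$ for all $i\in C$.*

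(Proof) At each such profile, envy-freeness makes $P_i(S)$ the same for all $i\in C$. Any two such profiles are connected by changes of one list at a time, each keeping $S$ as a top set. By Lemma 2.1 each change preserves $P_i(S)$ for the agent who makes it, and hence preserves the common value. □

This lets us use the levels of Section 4.3, with groups in place of agents. We add further agents whose role is to force the accumulated delay on every efficient and envy-free assignment.

**Theorem 5.2:** *Let $d=1$, let $L\ge2$ be an integer, and put $\nu=(8L^3)^L$. Let $q\ge\nu$ be an integer and let $n\ge L\nu(q+1)$. There is a free matroid on which every strategy-proof and envy-free mechanism has a profile, an agent $i$, and a top set $S$ of $i$ such that*

1. *$Q_i(S)=1$ for every ordinally efficient and envy-free random assignment $Q$;*
2. *the mechanism gives $P_i(S)\le6/L$.*

*The same holds for a problem with $\nu+L+1$ goods, each with its own supply of at least $2q$ copies, where $S$ consists of the first choice of $i$.*

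(Proof) Put $r=8L^3$, $K=qL$, and $M_l=2Lr^{L-l}$. The goods form disjoint *blocks*:

- $W_j$ of size $2q$, for $j=1,\dots,\nu$;
- $B_l$ of size $K(M_l+2)$, for $l=1,\dots,L$;
- $O$ of size $n$.

We also put $B_0=\emptyset$. For the first statement, a block is a set of distinct goods, which all lists below rank consecutively. For the second, it is one good whose supply is the stated size. The argument is the same in both cases.

There are $\nu$ groups $C_j$ of $K$ agents each, and an *observer* $(j,l)$ for each $1\le j\le\nu$ and $1\le l\le L$. Any remaining agents rank $O$ first. Each group is given a level in $\{1,\dots,L\}$, and the lists start as follows.

| Agent | Beginning of the list |
|---|---|
| member of $C_j$, when $C_j$ has level $l$ | $B_{l-1},\ \dots,\ B_1,\ W_j,\ B_l,\ O$ |
| observer $(j,l)$ | $B_l,\ B_{l-1},\ W_j,\ O$ |

*Choice of the profile.* Put $S_{j,l}=W_j\cup B_1\cup\dots\cup B_l$ for $0\le l\le L$. Let $\varphi_j(l)$ be the number given by Lemma 5.1 for $C_j$ and $S_{j,l}$. It depends only on the levels of the other groups. Feasibility gives $\varphi_j(0)\le2q/K=2/L$.

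If $C_j$ has level $l$, then $S_{j,l-1}$ and $S_{j,l}$ are top sets of its members, so each of them receives $\varphi_j(l)-\varphi_j(l-1)$ from $B_l$. Draw the levels independently as in (4.2). Feasibility for $B_l$ gives

$$Kp_l\sum_{j=1}^\nu\mathbb E[\varphi_j(l)-\varphi_j(l-1)]\le K(M_l+2)\le4KLr^{L-l}.$$

Since $\nu=r^L$, the average of these expectations over $j$ is at most $8L/r=1/L^2$. Summing over $l$, we find a group $j^*$ with $\mathbb E\varphi_{j^*}(L)\le3/L$.

By Markov's inequality and a union bound, with probability at least $1/2$ fewer than $M_l$ of the other groups have level greater than $l$, for every $l$. Since $\varphi_{j^*}(L)\ge0$, some outcome in this event has $\varphi_{j^*}(L)\le6/L$. Fix this outcome and give $C_{j^*}$ level $L$. In the resulting profile at most $M_l$ groups have level greater than $l$.

Let $i$ be the observer $(j^*,L)$ and let $S=B_L$. The members of $C_{j^*}$ do not envy her, so $P_i(S)\le P_i(S_{j^*,L})\le6/L$. This proves assertion 2.

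*Efficient and envy-free assignments.* Let $Q$ be ordinally efficient and envy-free at this profile. Efficiency has two consequences.

(a) If a block is not fully assigned, every agent receives with probability one a good in that block or above it.

(b) No two agents receive, with positive probabilities, goods that both would like to exchange.

Nobody receives a good that she ranks below $O$. This follows from (a) unless $O$ is fully assigned, in which case everybody receives only goods of $O$.

By envy-freeness, all agents whose first block is $B_l$ receive the same amount $h_l$ from it. Put $h_0=0$. We claim that

$$h_l\ge\min\{1,\ h_{l-1}+1/L\}\qquad(l=1,\dots,L). \tag{5.1}$$

Suppose $h_l<1$. By (a), the block $B_l$ is fully assigned. Apart from the members of groups of level $l$, at most $KM_l+2\nu<K(M_l+2)$ agents rank it above $O$. Hence some member of a group $C_j$ of level $l$ receives a positive amount of $B_l$.

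She prefers $B_{l-1}$ and $W_j$ to $B_l$. By (b), the observer $(j,l)$ therefore receives nothing from $B_{l-1}\cup W_j$, and by (a), $W_j$ is fully assigned. Only the members of $C_j$ and $L$ observers rank $W_j$ above $O$. So some member of $C_j$ receives at least $(2q-L)/K\ge1/L$ from $W_j$, in addition to $h_{l-1}$ from $B_{l-1}$.

The observer $(j,l)$ receives exactly $h_l$ from her top set $B_l\cup B_{l-1}\cup W_j$, and she does not envy this member. This proves (5.1). By induction $h_L=1$, which is assertion 1. □

The PS assignment is ordinally efficient and envy-free [4, 9]. For large $n$ we may take $q=\nu$ and $L=\lfloor\ln n/(7\ln\ln n)\rfloor$, which gives the following.

**Corollary 5.3:** *For unit demands and all sufficiently large $n$, there is a uniform matroid of rank $n$ on which every strategy-proof, envy-free, and $\alpha$-approximate mechanism has $\alpha=\Omega(\ln n/\ln\ln n)$.*

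A constant factor of extra supply does not remove the obstruction. If a mechanism may use $\beta\ge1$ times the supply, then dividing its output by $\beta$ gives a mechanism to which Theorem 5.2 applies. The bound $6/L$ then becomes $6\beta/L$.

## 6. Concluding Remarks

For demands $d\ge n$ we have determined, up to a constant factor, the share of the extended PS assignment that a strategy-proof mechanism can guarantee to every agent on all matroids and integral polymatroids. For unit demands, requiring envy-freeness as well rules out every constant guarantee, even with large supplies.

Our lower bounds concern ordinal mechanisms and the agent who loses most; they are not bounds on total welfare. Random_Quota is not claimed to be efficient or envy-free. Theorems 3.2, 4.2, and 4.3 also apply when $d<n$, but their bounds do not match throughout that range. We prove no upper bound matching Corollary 5.3, and it would be interesting to know whether a strategy-proof and envy-free mechanism can achieve a polylogarithmic factor on every matroid.
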